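# Parallel Stochastic Optimization with Gradient Averaging for Non-Smooth Non-Convex Problems: Sharp Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel stochastic method of Omidvar, Liu, Lau, Tsang and Pakravan, in which each agent takes a projected step along a running average of sampled gradients. For a non-convex objective with Lipschitz gradient, they showed that some subsequence of the iterates tends to a stationary point. For non-smooth objectives, later analyses of such methods reach all limit points only under weak convexity or a Sard-type condition.

We prove that, almost surely, the objective values converge and every limit point is stationary whenever the objective is a difference of convex functions plus a function with $\nu$-Hölder gradient. No Sard condition is needed. For monotone schedules with non-summable step-sizes $\alpha_k$ and averaging weights $\omega_k$, it suffices that $\sum\alpha_k\omega_k<\infty$ and $\sum\alpha_k^{(1+\nu)/(1-\nu)}<\infty$. Both conditions are necessary for $\alpha_k=k^{-a}$ and $\omega_k=k^{-b}$ with $0\le b\le a<1$, even with exact gradients. In particular, the critical Hölder exponent is $1/3$, and the guarantee fails without averaging.

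The result covers the training of ReLU networks under any bounded data distribution.

## I. Introduction

Many tasks in learning, signal processing and network control call for minimizing an expected cost,

$$\min_{x\in\mathcal X}F(x)=\mathbb E_\zeta[f(x,\zeta)].\tag{1}$$

Either the law of $\zeta$ is unknown, or it is uniform on a dataset too large to scan at each iteration. In both cases only sampled derivatives are available. The coordinates of $x$ may also be divided among agents that must update them simultaneously.

Omidvar et al. [1] treat this situation by averaging the sampled gradients and letting each agent solve a quadratic subproblem. Their Theorem 1 yields one stationary limit point when $\nabla F$ is Lipschitz. This leaves open whether the iterates keep returning to non-stationary points. It also excludes non-smooth costs, including the hinge loss in their experiments. Other work on these two issues falls into three groups.

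### A. Smooth Objectives

The analysis in [1] uses a lemma of Ruszczyński [2] to show that the running average tracks $\nabla F$. Gao, Rodomanov and Stich [3] obtain complexity bounds from a tracking estimate of this kind. For unconstrained problems and fixed momentum, Qiu, Ma and Milzarek [4] prove that the gradients vanish, and that the iterates converge under a Łojasiewicz inequality.

If $\nabla F$ is only $\nu$-Hölder and the noise does not vanish, the theorem of Dereich and Kassing [5] for stochastic gradient descent requires $\sum\alpha_k^{1+\nu}<\infty$. We show that averaging permits larger steps.

### B. Non-Smooth Objectives and the Sard Condition

Projected momentum methods for weakly convex objectives are analyzed in [6], [7]. Weak convexity excludes concave kinks such as $-|x|$, which occur in ReLU networks.

Beyond weak convexity, the usual approach passes to a differential inclusion [8]. It relies on the *Sard condition* that the values of $F$ at stationary points contain no interval. The closest results to ours are those of Ruszczyński [9], for a constrained averaging method, and Le [10], for the stochastic heavy ball method. The former assumes this condition. The latter verifies it for definable losses when $\zeta$ has finite support or a globally subanalytic density. Without it, stationarity is known only for special limit points, such as those near which the iterates spend a positive fraction of time [10]–[12].

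The difficulty is real. Ríos-Zertuche [13] constructed a path-differentiable function and a subgradient sequence with non-stationary limit points. We determine how much averaging excludes this behavior for differences of convex (DC) functions.

### C. Finite-Time Guarantees

Goldstein $(\delta,\varepsilon)$-stationary points of Lipschitz functions can be found with $O(\delta^{-1}\varepsilon^{-3})$ samples by randomizing the query points [14]. Zhang and Cutkosky [15] obtain a related guarantee for momentum with random step lengths. Constrained and composite problems were recently treated in [16], [17].

For DC problems, Kong and Lewis [18] analyze a deterministic Goldstein-type method, and Li, Cui and Wang [19] smooth the two components separately. These are finite-horizon results for other algorithms. We leave the recursion of [1] unchanged and use deterministic step-sizes.

### D. Contributions of This Paper

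- **Stationarity of all limit points:** We prove almost sure convergence of the values and stationarity of every limit point, for DC objectives with a Hölder-smooth remainder. We assume no weak convexity, definability or Sard condition.
- **Sharp step-size conditions:** Two noise-free counterexamples show that neither summability condition can be relaxed for power-law schedules, endpoints included. The subgradient method and fixed momentum can fail on DC functions for every schedule $\alpha_k=k^{-a}$ with $0<a<1$.
- **A finite-time bound and an application:** The same energy inequality gives a dimension-free sample bound. We also verify our assumptions for backpropagation.

Section II states the problem and Section III the results. Section IV gives the application, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

There are $I$ agents, and agent $l$ chooses a block of $x$ in a nonempty compact convex set $\mathcal X_l$. They seek to solve (1) on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_I\subset\mathbb R^d$. We write $N(x)$ for the normal cone of $\mathcal X$ at $x$. Smoothness is replaced by the following inequality.

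**Assumption 1 (Problem structure).** There are Borel maps $g^+,g^-:\mathcal X\to\mathbb R^d$ and constants $G>0$, $L\ge0$, $\nu\in(0,1)$ such that $\|g^\pm\|\le G$ and

$$F(y)-F(x)\le\langle g^+(y)-g^-(x),\,y-x\rangle+L\|y-x\|^{1+\nu}\qquad\forall x,y\in\mathcal X.\tag{2}$$

The field $g=g^+-g^-$ plays the role of the gradient. By (2), $F$ is Lipschitz on $\mathcal X$, so it has a minimum value $F^*$. The assumption is preserved under sums and holds in the following cases.

a) $F=F^+-F^-$, where $F^\pm$ are convex on a neighborhood of $\mathcal X$. Take $g^\pm(x)\in\partial F^\pm(x)$ and $L=0$. By the sum rule and measurable selection, $g$ may be any Borel selection of the Clarke subdifferential of $F$. This case contains the weakly convex functions.

b) $\nabla F$ is $\Lambda$-Lipschitz. Take $g^+(x)=\Lambda x$, $g^-(x)=\Lambda x-\nabla F(x)$ and $L=0$.

c) $\nabla F$ is $\nu$-Hölder with constant $L$. Take $g^+=0$ and $g^-=-\nabla F$.

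For $\delta>0$ define

$$D_\delta(x)=\overline{\operatorname{conv}}\{g(y):y\in\mathcal X,\ \|y-x\|\le\delta\},\qquad R_\delta(x)=\operatorname{dist}\big(0,D_\delta(x)+N(x)\big),$$

and let $D(x)=\bigcap_{\delta>0}D_\delta(x)$. We call $x$ *stationary* if $0\in D(x)+N(x)$. When $g=\nabla F$ is continuous, this is the first-order condition of [1]. When $g$ selects Clarke subgradients, it implies Clarke stationarity.

## III. The Parallel Stochastic Optimization Algorithm

### A. Algorithm Description

**Algorithm 1** (from [1]). Choose $x_0\in\mathcal X$, $\alpha_k>0$ and $\omega_k\in(0,1]$, and set $h_0=0$. At iteration $k\ge1$, draw a sample or a mini-batch and compute a stochastic gradient $\hat g_k$ at $x_{k-1}$. In parallel, each agent $l$ then sets

$$h_{k,l}=(1-\omega_k)h_{k-1,l}+\omega_k\hat g_{k,l},$$

$$x_{k,l}=\arg\min_{u\in\mathcal X_l}\Big\{\langle h_{k,l},u-x_{k-1,l}\rangle+\frac1{2\alpha_k}\|u-x_{k-1,l}\|^2\Big\}.$$

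Jointly, $x_k=\Pi_{\mathcal X}(x_{k-1}-\alpha_kh_k)$, where $\Pi$ is the Euclidean projection. The algorithm never uses the decomposition $g=g^+-g^-$.

### B. Convergence Analysis

Let $\mathcal F_k$ be the history through iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

**Assumption 2 (Unbiased estimates).** Almost surely, $\mathbb E_k\hat g_k=g(x_{k-1})$ and $\mathbb E_k\|\hat g_k\|^2\le G^2$ for all $k$.

**Assumption 3 (Step-sizes).** Put $\mu_k=\alpha_k/\omega_k$.

a) From some index on, $\omega_k\le1/2$, and both $\alpha_k$ and $\mu_k$ are non-increasing.

b) $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\omega_k<\infty$.

c) Either $L=0$ or $\sum_k\alpha_k^{(1+\nu)/(1-\nu)}<\infty$.

Since $\mu_k$ is bounded, (b) gives $\sum\alpha_k^2<\infty$. Hence (c) is automatic when $\nu\ge1/3$.

Our main result concerns the general non-convex case.

**Theorem 1.** *Under Assumptions 1–3, with probability one, $F(x_k)$ converges and every limit point of $\{x_k\}$ is stationary.*

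It yields non-smooth versions of Theorems 2 and 3 of [1].

**Corollary 1 (Convex case and strict local minima).** *Under Assumptions 1–3, the following hold with probability one.*

a) *If $F$ is convex and $g$ selects subgradients of $F$, then $F(x_k)\to F^*$.*

b) *If some limit point is a strict local minimizer of (1), then the whole sequence converges to it.*

To examine necessity, consider the schedules

$$\alpha_k=k^{-a},\qquad\omega_k=\kappa k^{-b},\qquad0<a\le1,\quad0\le b\le a,\quad0<\kappa\le1.\tag{3}$$

The choice $b=0$ gives fixed momentum. If also $\kappa=1$, it gives the projected subgradient method.

**Theorem 2 (Necessity).** *Fix a schedule (3) with $a<1$.*

a) *If $a+b\le1$, there is a counterexample in which $F$ is a difference of two Lipschitz convex functions.*

b) *If $0<\nu<1$ and $a\le(1-\nu)/(1+\nu)$, there is a counterexample in which $\nabla F$ is $\nu$-Hölder.*

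*In each counterexample, $\mathcal X$ is a box, $F$ is continuously differentiable near every iterate, and $\hat g_k=\nabla F(x_{k-1})$. The values $F(x_k)$ do not converge, and $\{x_k\}$ has a limit point that is not Clarke stationary.*

Together, the two theorems give the exact range of convergence.

**Corollary 2 (Exact range).** *Fix $\nu\in(0,1)$ and a schedule (3) with $(a,b)\ne(1,0)$. The conclusion of Theorem 1 holds for all problems satisfying Assumptions 1 and 2, in all dimensions, if and only if*

$$a+b>1\qquad\text{and}\qquad a>\frac{1-\nu}{1+\nu}.$$

*For the class of DC objectives, it holds if and only if $a+b>1$.*

The last theorem concerns constant parameters.

**Theorem 3 (Finite-time bound).** *Let Assumptions 1 and 2 hold with $L=0$. Let $\delta>0$, $0<\varepsilon\le G$ and $\Delta_F=F(x_0)-F^*$. Run $K$ iterations with $\alpha_k\equiv\alpha$ and $\omega_k\equiv\omega$, where*

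$$\omega=\Big(\frac{\varepsilon}{40G}\Big)^2,\quad m=\Big\lceil\frac1\omega\log\frac1\omega\Big\rceil,\quad\alpha=\frac{\delta}{m\varepsilon},\quad K\ge\max\Big\{2m,\frac{\Delta_F}{G^2\alpha\omega}\Big\}.$$

*If $\tau$ is an independent uniform index in $\{m,\dots,K\}$, then $\mathbb P\{R_\delta(x_\tau)\le\varepsilon\}\ge1/2$. Thus $O\big((1+\frac{\Delta_F}{\delta\varepsilon})\frac{G^2}{\varepsilon^2}\log\frac{2G}{\varepsilon}\big)$ iterations suffice.*

### C. Comparison with the Existing Results

For power laws, [1] requires a Lipschitz gradient and $1/2<b<a\le1$, and gives one stationary limit point. Theorem 1 gives all limit points on the larger range $1-a<b\le a\le1$, for every sum of a DC function and a function with $1/3$-Hölder gradient. The exponent $1/3$ cannot be lowered. For $\nu<1/3$, Theorem 2(b) applies to the schedules with $1/2<b<a\le(1-\nu)/(1+\nu)$, all of which are admitted in [1].

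**Remark 1.** Monotonicity is not among the assumptions listed in [1]. If $g=\nabla F$ is Lipschitz, Theorem 1 and Corollary 1 also hold with Assumption 3 replaced by $\sum\alpha_k=\infty$, $\sum\omega_k^2<\infty$ and $\alpha_k/\omega_k\to0$. This follows from a standard tracking argument, which we include so that every schedule of [1] is covered.

The theories in [9], [10] allow more general non-smooth functions, but they need the Sard condition to reach our conclusion. By Theorem 2(a), the differential inclusion alone cannot decide the question for DC functions. All schedules (3) with $b<a$ have the same limiting subgradient dynamics, yet the outcome changes at $a+b=1$.

The exponent $(1+\nu)/(1-\nu)$ already appears in [5, Theorem 1.3], where it controls the deterministic Taylor remainder. There the noise imposes the further condition $\sum\alpha_k^{1+\nu}<\infty$, which averaging removes. At $\nu=1/3$, the admissible range grows from $a>3/4$ to $a>1/2$.

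Theorem 3 does not improve the order of the bounds in [14], [16], [17]. It shows that, on DC functions, Algorithm 1 attains the order $\delta^{-1}\varepsilon^{-3}$ up to a logarithm without randomizing its steps.

Adding a kinetic term to $F$ is classical for momentum methods, and non-smooth versions appear in [6], [9], [10]. The additional observation here is that averaging changes the velocity slowly, while abrupt changes caused by the projection dissipate kinetic energy. A kink of either sign then costs only $O(\alpha_k\omega_k)$ per step, the same order as the noise.

## IV. An Application Example in Large-Scale Machine Learning

The support vector machine objective used in [1] is convex and non-smooth. On a box containing its minimizer, it falls under Corollary 1(a). The following proposition covers non-convex models as well.

**Proposition 1.** *Let $f(x,\zeta)$ be computed by finitely many operations. Suppose that each operation is defined on a whole Euclidean space and is either a map with locally Lipschitz Jacobian or a finite convex function. Let backpropagation use a fixed Borel subgradient selection for each convex operation. If the samples are i.i.d. with bounded support, then the mini-batch backpropagation output satisfies Assumptions 1 and 2 with $L=0$.*

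The permitted operations include linear layers, ReLU, max pooling, softmax, and the hinge, square and logistic losses. Thus Theorem 1 applies to the population risk of such networks under any bounded data distribution.

Here $g$ is the mean backpropagation field. As in [10], [11], stationarity refers to the field that the oracle actually returns. This can be weaker than Clarke stationarity if that field is not a Clarke selection.

## V. Conclusion

With enough gradient averaging, every limit point of the method of [1] is stationary for DC objectives with a Hölder-smooth remainder. For power-law schedules we found the exact conditions. We have not treated the corner $(a,b)=(1,0)$, unbounded ratios $\alpha_k/\omega_k$, or necessity for irregular schedules.

## Appendix A. Convergence of the Algorithm

We begin with four lemmas. The first three use Assumptions 1 and 2, under which $\|g(x_k)\|\le G$ almost surely. Set $v_0=n_0=0$ and, for $k\ge1$,

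$$v_k=\frac{x_k-x_{k-1}}{\alpha_k},\qquad n_k=-h_k-v_k,\qquad p_k=(1-\omega_k)v_{k-1}-\omega_k\hat g_k.$$

**Lemma 1.** *For $k\ge1$ we have $n_k\in N(x_k)$, $\mathbb E\|v_k\|^2\le G^2$, and*

$$\|v_k\|^2+\|v_k-p_k\|^2\le\|p_k\|^2.\tag{4}$$

*Proof.* The projection gives $\alpha_kn_k=x_{k-1}-\alpha_kh_k-x_k\in N(x_k)$. Hence $\langle n_k,v_k\rangle\ge0$ and $\langle n_{k-1},v_k\rangle\le0$. The recursion for $h_k$ reads

$$p_k-v_k=n_k-(1-\omega_k)n_{k-1}.$$

Therefore $\langle p_k-v_k,v_k\rangle\ge0$, which is (4). In particular, $\|v_k\|\le(1-\omega_k)\|v_{k-1}\|+\omega_k\|\hat g_k\|$. The moment bound follows by induction from Minkowski's inequality. ∎

With the convention $\alpha_0=\alpha_1$ and $\mu_0=\mu_1$, define the energy

$$\mathcal E_k=F(x_k)+\frac{\mu_k}2\|v_k\|^2-\alpha_k\langle g^+(x_k),v_k\rangle .$$

Minimizing over $v_k$ shows that $\mathcal E_k\ge F^*-\frac12G^2\alpha_k\omega_k$ for $k\ge1$.

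**Lemma 2.** *If $\omega_k\le1/2$, $\alpha_k\le\alpha_{k-1}$ and $\mu_k\le\mu_{k-1}$, then*

$$\mathbb E_k\Big[\mathcal E_k+\frac{\alpha_k}4\|v_k\|^2\Big]\le\mathcal E_{k-1}+\Xi_k,\tag{5}$$

*where*

$$\Xi_k=\tfrac52G^2\alpha_k\omega_k+G(\alpha_k\omega_k+\alpha_{k-1}-\alpha_k)\|v_{k-1}\|+\varrho_k,\qquad\varrho_k=(4L)^{\frac2{1-\nu}}\alpha_k^{\frac{1+\nu}{1-\nu}}.$$

*Proof.* Drop the index $k$ from $\alpha,\omega,\mu$. By (2),

$$F(x_k)-\alpha\langle g^+(x_k),v_k\rangle\le F(x_{k-1})-\alpha\langle g^-(x_{k-1}),v_k\rangle+L(\alpha\|v_k\|)^{1+\nu}.$$

The last term is at most $\frac\alpha4\|v_k\|^2$ if $\|v_k\|^{1-\nu}\ge4L\alpha^\nu$, and at most $\varrho_k$ otherwise. Young's inequality and $\alpha^2/\mu=\alpha\omega$ give

$$-\alpha\langle g^-(x_{k-1}),v_k\rangle\le-\alpha\langle g^-(x_{k-1}),p_k\rangle+\frac\mu2\|v_k-p_k\|^2+\frac12G^2\alpha\omega .$$

Since $\mu/(1-\omega)\ge\mu+\alpha$, inequality (4) gives

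$$\frac{\mu+\alpha}2\|v_k\|^2+\frac\mu2\|v_k-p_k\|^2\le\frac{\mu}{2(1-\omega)}\|p_k\|^2.$$

Adding these estimates yields

$$\mathcal E_k+\frac\alpha4\|v_k\|^2\le F(x_{k-1})-\alpha\langle g^-(x_{k-1}),p_k\rangle+\frac{\mu\|p_k\|^2}{2(1-\omega)}+\frac12G^2\alpha\omega+\varrho_k.\tag{6}$$

By Assumption 2 and $\omega\le1/2$,

$$-\alpha\,\mathbb E_k\langle g^-(x_{k-1}),p_k\rangle\le-\alpha\langle g^-(x_{k-1}),v_{k-1}\rangle+G\alpha\omega(\|v_{k-1}\|+G),$$

$$\frac{\mu\,\mathbb E_k\|p_k\|^2}{2(1-\omega)}\le\frac\mu2\|v_{k-1}\|^2-\alpha\langle g(x_{k-1}),v_{k-1}\rangle+G^2\alpha\omega .$$

Insert these bounds into (6) and use $g+g^-=g^+$. Finally, replace $\mu_k$ by $\mu_{k-1}$, and replace the coefficient $\alpha_k$ of $\langle g^+(x_{k-1}),v_{k-1}\rangle$ by $\alpha_{k-1}$. The latter change costs at most $G(\alpha_{k-1}-\alpha_k)\|v_{k-1}\|$. This proves (5). ∎

Let $\bar g_0=0$, $\bar g_k=(1-\omega_k)\bar g_{k-1}+\omega_kg(x_{k-1})$ and $e_k=h_k-\bar g_k$.

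**Lemma 3.** *We have*

$$\mathbb E\|e_k\|^2\le(1-\omega_k)^2\,\mathbb E\|e_{k-1}\|^2+G^2\omega_k^2.\tag{7}$$

*Moreover, whenever $0\le j<k$ and $\sum_{i=j+1}^k\alpha_i\|v_i\|\le\delta$,*

$$R_\delta(x_k)\le\|v_k\|+\|e_k\|+2G\prod_{i=j+1}^k(1-\omega_i).\tag{8}$$

*Proof.* We have $e_k=(1-\omega_k)e_{k-1}+\omega_k(\hat g_k-g(x_{k-1}))$, and the last term is conditionally centered. This gives (7).

Let $P$ be the product in (8). Then $\bar g_k=P\bar g_j+(1-P)\tilde g$, where $\tilde g$ is a convex combination of $g(x_j),\dots,g(x_{k-1})$. Thus $\tilde g\in D_\delta(x_k)$ and $\|\tilde g-\bar g_k\|\le2GP$. Now (8) follows from $\tilde g+n_k=(\tilde g-\bar g_k)-e_k-v_k$. ∎

The fourth lemma is the composition argument of [20], [21], with the Jacobian selections kept explicit. For a function $\varphi$ and a vector field $\varphi'$, put

$$B_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle.$$

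Consider a map $\Phi$ on a compact convex set, together with a bounded Borel matrix field $J_\Phi$. We call this pair *controlled* if there are $\varphi$ and a bounded Borel $\varphi'$ such that

$$\|\Phi(y)-\Phi(x)-J_\Phi(x)(y-x)\|\le B_\varphi(y,x)\qquad\text{for all }x,y.$$

**Lemma 4.** *Maps with Lipschitz Jacobian are controlled, as are convex functions with a bounded Borel subgradient selection. Tuples and compositions of controlled maps are controlled, with the formal chain rule. A controlled scalar function $\Phi$ is the difference of the Lipschitz convex functions $\varphi$ and $\varphi-\Phi$, which have subgradients $\varphi'$ and $\varphi'-J_\Phi^\top$.*

*Proof.* In the first two cases, take $\varphi$ to be a multiple of $\|x\|^2$ and the function itself, respectively. For tuples, add the controls.

Let $\Phi,\Psi$ have controls $\varphi,\psi$, and put $M=\sup\|J_\Psi\|+\sup\|\psi'\|$. Define

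$$\chi=\psi\circ\Phi+M\varphi,\qquad\chi'=J_\Phi^\top(\psi'\circ\Phi)+M\varphi'.$$

With $r=\Phi(y)-\Phi(x)-J_\Phi(x)(y-x)$, we have

$$\begin{aligned}B_\chi(y,x)&=B_\psi(\Phi(y),\Phi(x))+\langle\psi'(\Phi(x)),r\rangle+MB_\varphi(y,x)\\&\ge B_\psi(\Phi(y),\Phi(x))+\|J_\Psi(\Phi(x))\,r\|.\end{aligned}$$

The last expression bounds the linearization error of $\Psi\circ\Phi$, so $\chi$ controls the composition. The final assertion restates the defining inequality as two subgradient inequalities. ∎

### A. Proof of Theorem 1

Let (5) hold for $k>k_0$. Lemma 1 and Assumption 3 give $\sum_{k>k_0}\mathbb E\,\Xi_k<\infty$. The process

$$\mathcal E_k+\sum_{j=k_0+1}^k\Big(\frac{\alpha_j}4\|v_j\|^2-\Xi_j\Big)$$

is a supermartingale bounded below by an integrable random variable, so it converges almost surely. Taking expectations gives $\sum\alpha_k\mathbb E\|v_k\|^2<\infty$.

Multiplying (7) by $\mu_k(1+\omega_k)$ gives, for $k>k_0$,

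$$(\mu_k+\alpha_k)\,\mathbb E\|e_k\|^2\le\mu_{k-1}\mathbb E\|e_{k-1}\|^2+2G^2\alpha_k\omega_k .$$

Hence $\sum\alpha_k\mathbb E\|e_k\|^2<\infty$. Almost surely, therefore,

$$\mathcal E_k\text{ converges}\qquad\text{and}\qquad\sum_k\alpha_k(\|v_k\|^2+\|e_k\|^2)<\infty.\tag{9}$$

Fix such a sample path and put $t_k=\sum_{i\le k}\alpha_i$. By Cauchy–Schwarz, for each $T>0$,

$$\sup_{k>j:\ t_k-t_j\le T}\ \sum_{i=j+1}^k\alpha_i\|v_i\|\le\Big(T\sum_{i>j}\alpha_i\|v_i\|^2\Big)^{1/2}\longrightarrow0\qquad(j\to\infty).\tag{10}$$

*Convergence of the values.* For large $k$, the indices $i$ with $t_k<t_i\le t_k+2$ have total step-size at least one. Let $k'$ minimize $\|v_i\|^2+\|e_i\|^2$ among them. By (9) and (10),

$$v_{k'}\to0,\qquad e_{k'}\to0,\qquad x_{k'}-x_k\to0 .$$

Since $F$ is Lipschitz and $\bar\mu=\sup\mu_k$ is finite, $F(x_k)-\mathcal E_{k'}\to0$. Thus $F(x_k)$ converges.

*Stationarity.* Fix $\delta,T>0$, and let $j$ be the last index with $t_j\le t_{k'}-T$. For large $k$ we have $t_{k'}-t_j\le T+1$, so (10) allows us to apply (8) to the pair $j,k'$. Since $\omega_i\ge\alpha_i/\bar\mu$,

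$$\limsup_{k\to\infty}R_\delta(x_{k'})\le2Ge^{-T/\bar\mu}.$$

As $T$ is arbitrary, $R_\delta(x_{k'})\to0$.

Suppose that $x_k\to\bar x$ along a subsequence. Along it, $x_{k'}\to\bar x$, and eventually $D_\delta(x_{k'})\subset D_{2\delta}(\bar x)$. The latter set is compact and $N$ has closed graph, so $D_{2\delta}(\bar x)\cap(-N(\bar x))$ is nonempty. These compact sets decrease as $\delta\downarrow0$. Their intersection is therefore nonempty, and $\bar x$ is stationary. ∎

### B. Proofs of Corollary 1 and Remark 1

For Corollary 1(a), the subgradient inequality passes to limits and convex combinations. Every element of $D(\bar x)$ is thus a subgradient of $F$ on $\mathcal X$, and stationary points are minimizers.

For (b), (9) gives $x_k-x_{k-1}\to0$, so the limit set of the bounded sequence $\{x_k\}$ is connected. The function $F$ is constant on this set. A strict local minimizer in the set is isolated in it, and hence is its only point.

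For Remark 1, let $\nabla F$ be $\Lambda$-Lipschitz. Put $\hat e_k=h_k-\nabla F(x_{k-1})$ and $\hat e'_k=h_k-\nabla F(x_k)$. The bound $\langle h_k,v_k\rangle\le-\|v_k\|^2$, Young's inequality and Assumption 2 give

$$F(x_k)\le F(x_{k-1})-\tfrac{\alpha_k}2(1-\Lambda\alpha_k)\|v_k\|^2+\tfrac{\alpha_k}2\|\hat e_k\|^2,$$

$$\|\hat e'_k\|^2\le(1+\tfrac{\omega_k}2)\|\hat e_k\|^2+3\Lambda^2\mu_k\alpha_k\|v_k\|^2,$$

$$\mathbb E_k\|\hat e_k\|^2\le(1-\omega_k)^2\|\hat e'_{k-1}\|^2+G^2\omega_k^2 .$$

Since $\mu_k\to0$, the energy $\mathcal E'_k=F(x_k)+\|\hat e'_k\|^2$ satisfies, for large $k$,

$$\mathbb E_k\big[\mathcal E'_k+\tfrac{\alpha_k}4(\|v_k\|^2+\|\hat e_k\|^2)\big]\le\mathcal E'_{k-1}+2G^2\omega_k^2 .$$

Thus (9) holds with $\mathcal E'_k,\hat e_k$ in place of $\mathcal E_k,e_k$. Choosing $k'$ as before gives convergence of the values. Stationarity follows from $\nabla F(x_{k'-1})+n_{k'}=-\hat e_{k'}-v_{k'}\to0$. ∎

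### C. Proof of Theorem 3

Summing (5) and using the lower bound on $\mathcal E_K$ gives

$$\frac\alpha4\sum_{k=1}^K\mathbb E\|v_k\|^2\le\Delta_F+\frac12G^2\alpha\omega+\frac72G^2\alpha\omega K\le5G^2\alpha\omega K .$$

The index $\tau$ takes at least $K/2$ values. Hence, for $0\le i<m$, we have $\mathbb E\|v_{\tau-i}\|^2\le40G^2\omega$, and so $\mathbb E\|v_{\tau-i}\|\le7G\sqrt\omega$. Induction in (7) gives $\mathbb E\|e_k\|^2\le G^2\omega$. Also $(1-\omega)^m\le\omega\le\sqrt\omega$. Consequently,

$$\mathbb E\sum_{i=0}^{m-1}\alpha\|v_{\tau-i}\|\le\frac\delta4,\qquad\mathbb E\big[\|v_\tau\|+\|e_\tau\|+2G(1-\omega)^m\big]\le10G\sqrt\omega=\frac\varepsilon4 .$$

Apply Markov's inequality to both quantities, and use (8) with $j=\tau-m$. ∎

### D. Proof of Proposition 1

Apply Lemma 4 to $f$ as a function of $(x,\zeta)$ on the product of $\mathcal X$ and a cube containing the data. For fixed $\zeta$, the $x$-components of the two subgradient fields satisfy (2) for $f(\cdot,\zeta)$ with $L=0$. They are jointly Borel and uniformly bounded, and their difference is the backpropagation output. Taking expectations proves both assumptions. ∎

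## Appendix B. Necessity of the Step-Size Conditions

We follow the outline of [13], starting from a function of Whitney's type [22] and altering its gradient along a prescribed sequence. Here the alteration must reproduce the averaging recursion for a given schedule, while keeping the function DC or Hölder-smooth.

Fix a schedule (3) with $a<1$. The constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend on the iteration indices. Put

$$\epsilon_k=k^{-(1-a)/2},\qquad\ell_k=\alpha_k\epsilon_k=k^{-(1+a)/2},\qquad\text{so that}\quad\epsilon_k\ell_k=1/k.$$

For any sequence, write $\Delta q_k=q_{k+1}-q_k$ and $\Delta^2q_k=q_{k+1}-2q_k+q_{k-1}$.

**Lemma 5.** *There are a function $W:\mathbb R^{d_0}\to\mathbb R$ with Lipschitz gradient and a bounded sequence $(z_k)_{k\ge1}$ such that*

$$\Delta z_k=O(\ell_k),\qquad\Delta^2z_k=O(\alpha_k\ell_k),\qquad\nabla W(z_k)=O(\epsilon_k),$$

$$\lambda_k:=W(z_k)=2\sin\theta_k+o(1),\qquad\theta_k=(1-a)\log k .$$

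*Proof.* Assouad's theorem [23] states that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding into a Euclidean space. It provides $\Gamma:[-2,2]\to\mathbb R^{d_0}$ with

$$c|\sigma-\sigma'|\le\|\Gamma(\sigma)-\Gamma(\sigma')\|^2\le C|\sigma-\sigma'|.$$

We also use the following case of Whitney's extension theorem [24]. If a function on a compact set satisfies $|W(z)-W(z')|\le C\|z-z'\|^2$, then it has an extension whose gradient is Lipschitz and vanishes on that set. We obtain $W$ with $W(\Gamma(\sigma))=\sigma$ and $\nabla W(\Gamma(\sigma))=0$.

Let $\sigma_j=2\sin\log j$, so that $|\sigma_{j+1}-\sigma_j|\le2/j$. For integers $j\ge1$ and $t\in[0,1]$, define

$$Z(j+t)=\Gamma(\sigma_j)+(3t^2-2t^3)\big(\Gamma(\sigma_{j+1})-\Gamma(\sigma_j)\big).$$

This curve is $C^1$ and piecewise $C^2$. Each of $Z(t)-\Gamma(\sigma_{\lfloor t\rfloor})$, $Z'(t)$ and $Z''(t)$ is $O(t^{-1/2})$. By the chain rule and the Lipschitz continuity of $\nabla W$, the sequence $z_k=Z(k^{1-a})$ has the stated properties. ∎

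We use $\lambda_k$ to tilt the potential $\lambda y-y^2/2$ on $[-1,1]$. Let $y_1=0$, $r_0=0$, and

$$r_k=(1-\omega_k)r_{k-1}+\omega_k(\lambda_k-y_k),\qquad y_{k+1}=\Pi_{[-1,1]}(y_k-\alpha_kr_k).$$

**Lemma 6.** *Along one subsequence, $y_k=1$ and $\lambda_k\to-2$. Along another, $y_k\to0$ and $\liminf\lambda_k\ge1$.*

*Proof.* The sequence $r_k$ is bounded. Let $k_j$ and $k'_j$ be the first indices with $\theta_k\ge2\pi j-\pi/2$ and $\theta_k\ge2\pi j+\pi/2$, respectively. Then $\lambda_{k_j}\to-2$ and $\lambda_{k'_j}\to2$.

Since $2\cos(\log2)>3/2$, for large $j$ we have $\lambda_k-y_k\le-1/2$ on $[k_j/2,k_j]$. The sum of $\omega_k$ over $[k_j/2,3k_j/4]$ tends to infinity, so $r_k\le-1/4$ on $[3k_j/4,k_j]$. The sum of $\alpha_k$ over the latter interval also tends to infinity. Hence $y_{k_j}=1$ and $r_{k_j-1}\le0$. Symmetrically, $y_{k'_j}=-1$.

If $y_k=1$, $r_{k-1}\le0$ and $\lambda_k\le1$, then $r_k\le0$ and $y_{k+1}=1$. So $y_k$ is still $1$ at the first index after $k_j$ where $\lambda_k>1$. From that index until $k'_j$ we have $\lambda_k\ge1-o(1)$, because $\sin\theta_k$ increases on $[k_j,k'_j)$. During this stretch $y_k$ goes from $1$ to $-1$ in steps of size $O(\alpha_k)$. It therefore passes within $o(1)$ of zero. ∎

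We now reduce both parts of Theorem 2 to an interpolation problem. Let $q_k=(z_k,w_k,u_k)$ be a bounded sequence with $\Delta q_k=O(\ell_k)$, whose components $w_k,u_k$ will be chosen below. Put

$$\tilde h_0=0,\qquad\tilde h_k=-\frac{\Delta q_k}{\alpha_k},\qquad\gamma_k=\tilde h_{k-1}+\frac{\tilde h_k-\tilde h_{k-1}}{\omega_k}-y_k(\nabla W(z_k),0,0).$$

For $k\ge2$ we have $\tilde h_k-\tilde h_{k-1}=-\Delta^2q_k/\alpha_k+O(\epsilon_k/k)$. Hence

$$\gamma_k=-\kappa^{-1}k^{a+b}\Delta^2q_k+O(\epsilon_k).\tag{11}$$

Since $b\le a$, a component with second difference $O(\alpha_k\ell_k)$ contributes $O(\epsilon_k)$ to (11). This applies to $z_k$. It also applies to $w_k=k^{-\eta}$ for any $\eta>0$, because $k^{-2}\le\alpha_k\ell_k$.

**Lemma 7.** *Suppose that $H$ is locally Lipschitz and is $C^1$ near each $q_k$, with $\nabla H(q_k)=\gamma_k$ and $H(q_k)\to0$. Let $Q$ be a cube containing all $q_k$, and define*

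$$F(q,y)=yW(z)-\tfrac12y^2+H(q),\qquad q=(z,w,u),\qquad\mathcal X=Q\times[-1,1].$$

*Then Algorithm 1, with exact gradients and $x_0=(q_1,y_1)$, has non-convergent values and a limit point that is not Clarke stationary.*

*Proof.* Induction gives $x_{k-1}=(q_k,y_k)$ and $h_k=(\tilde h_k,r_k)$. By Lemma 6, the values accumulate at both $-5/2$ and $0$, and some limit point has $y=0$ and $W(z)\ge1$. At that point every Clarke subgradient has $y$-component $W(z)\ge1$, whereas every normal vector has $y$-component zero. ∎

The term $yW(z)-y^2/2$ has Lipschitz gradient on bounded sets. It remains to construct $H$ with the required regularity. We identify $\mathbb R^2$ with $\mathbb C$.

### A. Proof of Theorem 2(a) (DC case)

Choose an integer $S\ge8/(1-a)$. If $a+b<1$, also require $S(1-a-b)\ge2$. Put $\eta=1/S$ and

$$w_k=k^{-\eta},\qquad u_{k,s}=k^{(s+1)\eta-1}\exp(\mathrm i\,k^{1-s\eta}),\qquad s=1,\dots,S-1 .$$

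These sequences are bounded and have increments $O(k^{\eta-1})=O(\ell_k)$.

*Step 1: A potential for the rotations.* Fix $s$. Write $\Omega=(1-s\eta)w_k^s$ and $\rho=(s+1)\eta-1$. Taylor's formula gives

$$\frac{u_{k\pm1,s}}{u_{k,s}}=e^{\pm\mathrm i\Omega}\Big(1\pm\frac\rho k\Big)+O(k^{-1-s\eta}).$$

Adding the two expressions and using $|\sin\Omega|\le k^{-s\eta}$, we obtain

$$\Delta^2u_{k,s}=-(2-2\cos\Omega)\,u_{k,s}+O(k^{\eta-2}).$$

By (11) and $a+b\le1$, the $u_s$-component of $\gamma_k$ is $A_s(w_k)\,u_{k,s}/|u_{k,s}|+O(\epsilon_k)$, where

$$A_s(w)=\kappa^{-1}|w|^{S(1-a-b)}\cdot\frac{2-2\cos((1-s\eta)w^s)}{w^{s+1}}.$$

The fraction is $w^{s-1}$ times an entire function. The power of $|w|$ is either the constant $1$ or has exponent at least $2$. Thus $A_s\in C^2(\mathbb R)$, and on $(0,1]$ we have $A_s(w)=O(w^{s-1})$ and $A'_s(w)=O(w^{s-2})$.

Let $V(q)=\sum_sA_s(w)|u_s|$. By Lemma 4, $V$ is a difference of Lipschitz convex functions on every cube. Moreover,

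$$V(q_k)=O(k^{2\eta-1}),\qquad\partial_wV(q_k)=O(k^{3\eta-1})=O(\epsilon_k).$$

It follows that

$$\beta_k:=\gamma_k-\nabla V(q_k)=O(\epsilon_k).\tag{12}$$

*Step 2: Separation by a convex function.* Let $\varphi(q)=w^2+\sum_s|u_s|$. This function is convex and is smooth near each $q_k$. Taking $\varphi'(q_k)=\nabla\varphi(q_k)$, we have

$$B_\varphi(q_j,q_k)=(w_j-w_k)^2+\sum_s|u_{j,s}|\big(1-\cos(j^{1-s\eta}-k^{1-s\eta})\big).$$

We claim that

$$\epsilon_k\|q_j-q_k\|\le C\,B_\varphi(q_j,q_k)\qquad\text{for all }j\ne k.\tag{13}$$

Suppose first that $|j-k|\le k^{1-\eta}/2$, so that $k/2\le j\le3k/2$. Choose $s\in\{1,\dots,S-1\}$ with

$$k^{(s-1)\eta}\le|j-k|\le k^{s\eta}.$$

By the mean value theorem, $|j^{1-s\eta}-k^{1-s\eta}|$ lies between $c|j-k|k^{-s\eta}$ and $2$. Since $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$,

$$B_\varphi(q_j,q_k)\ge c\,k^{(s+1)\eta-1}|j-k|^2k^{-2s\eta}\ge c\,\frac{|j-k|}k .$$

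On the other hand, $\epsilon_k\|q_j-q_k\|\le C|j-k|\epsilon_k\ell_k=C|j-k|/k$.

If instead $|j-k|>k^{1-\eta}/2$, then monotonicity of $t^{-\eta}$ and the mean value theorem give $|w_j-w_k|\ge ck^{-2\eta}$. Hence $B_\varphi(q_j,q_k)\ge ck^{-4\eta}\ge c\epsilon_k$, while $\|q_j-q_k\|$ is bounded. This proves (13).

*Step 3: Interpolation.* By (12) and (13), there is $M>0$ such that

$$|\langle\beta_k,q_j-q_k\rangle|\le\tfrac M2B_\varphi(q_j,q_k)\qquad\text{for all }j,k.$$

Define the Lipschitz convex function

$$\Phi(q)=\sup_k\big\{M\varphi(q_k)+\langle M\nabla\varphi(q_k)+\beta_k,\,q-q_k\rangle\big\}.$$

At $q_j$, the $j$th affine function equals $M\varphi(q_j)$. For $k\ne j$, the $k$th is at most $M\varphi(q_j)-\frac M2(w_j-w_k)^2$. The slopes are uniformly bounded and $\inf_{k\ne j}|w_j-w_k|>0$. Therefore $\Phi$ coincides with the $j$th affine function near $q_j$.

The function $H=V+\Phi-M\varphi$ is a difference of Lipschitz convex functions on every cube. It is $C^1$ near each $q_j$, with $\nabla H(q_j)=\gamma_j$ and $H(q_j)=V(q_j)\to0$. Lemma 7 completes the proof. ∎

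### B. Proof of Theorem 2(b) (Hölder case)

Take $w_k=k^{-a}$ and $u_k=e^{\mathrm i\phi_k}$, where $\phi_k=k^{(1-a)/2}$. Then $\Delta q_k=O(\ell_k)$ and

$$\Delta^2u_k=O(\ell_k^2+\ell_k/k)=O(\alpha_k\ell_k).$$

By (11), $\gamma_k=O(\epsilon_k)$.

We claim that $\|q_j-q_k\|\ge c_0\ell_k$ for some $c_0>0$ and all $j>k$. If $\phi_j-\phi_k\le\pi$, then

$$|u_j-u_k|\ge\tfrac2\pi(\phi_{k+1}-\phi_k)\ge c\ell_k.$$

Otherwise $j-k\ge1/\ell_k$. Since $1/\ell_k\le k$ and $\ell_k^2=k^{-1-a}$,

$$w_k-w_j\ge k^{-a}-(k+1/\ell_k)^{-a}\ge a(2k)^{-1-a}/\ell_k\ge c\ell_k .$$

This proves the claim. As $\ell_k$ decreases, the open balls with centers $q_k$ and radii $\rho_k=c_0\ell_k/2$ are pairwise disjoint.

Let $\psi$ be smooth, supported in the open unit ball, and equal to $1$ near the origin. Define

$$H(q)=\sum_k\langle\gamma_k,q-q_k\rangle\,\psi\Big(\frac{q-q_k}{\rho_k}\Big).$$

The gradient of the $k$th term is bounded by $C\epsilon_k$ and has Lipschitz constant at most $C\epsilon_k/\ell_k$. Its $\nu$-Hölder constant is therefore at most

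$$C\epsilon_k\ell_k^{-\nu}=C\,k^{(\nu(1+a)-(1-a))/2}.$$

This is bounded in $k$ because $a\le(1-\nu)/(1+\nu)$.

The supports are disjoint and $\epsilon_k\to0$, so the series converges in $C^1$. At any two points, at most two terms contribute to the difference of the gradients. Thus $\nabla H$ is $\nu$-Hölder. Finally, $H(q_k)=0$ and $\nabla H(q_k)=\gamma_k$, and Lemma 7 completes the proof. ∎
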